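# A Smooth Simple Medium in $R^3$ Is Determined by Its Travel Times among All Refractive Indices of Class $H^\sigma$, $\sigma>3/2$

Claude

*Autonomous unpublished manuscript*

**Summary.** First arrival travel times are considered for media in $R^d$ that are too rough for the ray equations to be uniquely solvable. Suppose that the refractive index is positive, Hölder continuous and of Sobolev class $H^\sigma$ with $\sigma>\frac12\max(3,d-1)$. It is shown that almost every initial direction then belongs to exactly one ray, and that the flow of rays preserves the Liouville measure. For $d\le4$ the exponent $3/2$ cannot be lowered in this statement.

As an application, a smooth simple index is proved to be the only index of this class with its boundary travel times. In three dimensions this covers every space $H^\sigma$ whose elements are continuous, and it yields convergence of Tikhonov regularization to such an index in each of these spaces.

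*Subject Classifications:* AMS(MOS) 35R30, 53C22, 65J20.

## 1. Introduction

Let $\Omega\subset R^d$, $d\ge2$, be a bounded domain with smooth boundary, and let the refractive index $n$ be positive and continuous on $\bar\Omega$. The first arrival time between $a,b\in\partial\Omega$ is

$$T_n(a,b)=\min\int n\,ds,\tag{1.1}$$

the minimum being taken over all curves in $\bar\Omega$ from $a$ to $b$. Ultrasound tomography asks for the recovery of $n$ from $T_n$. Meyn [15] treated a discretization of this problem by the Kaczmarz-Newton method, and recalled that even the continuous problem can have several solutions (McKinnon and Bates [14]).

The classical condition for uniqueness is that the metric $n^2dx^2$ be *simple*: the boundary is strictly convex, and any two points are joined by a unique geodesic depending smoothly on them. Uniqueness under this condition is due to Muhometov [16] and Muhometov and Romanov [17], and Croke [6] gave a proof by Santaló's formula. Later work concerns, for instance, partial data (Stefanov, Uhlmann and Vasy [19]) and stability (Tarikere and Zhou [20]). For the linearized problem, Ilmavirta and Kykkänen [12] reached metrics of class $C^{1,1}$. To my knowledge, no earlier uniqueness theorem for $d\ge3$ admits general competitors below that class.

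The obstacle is that rays can branch (Hartman [11]). For example, if $n=1+|x_1|^{1+\beta}$ with $0<\beta<1$, a ray in the plane $x_1=0$ may leave it tangentially at any time. A reconstruction method such as Tikhonov regularization (cf. Schröder and Schuster [18]) nevertheless searches a whole function space. One therefore wants to know whether a rough medium can reproduce the data of a smooth simple one.

This paper excludes that possibility for all positive

$$n\in H^\sigma\cap C^\gamma,\qquad \sigma>\tfrac12\max(3,d-1),\quad 0<\gamma<1\tag{1.2}$$

(Theorem 5.1). Nothing is assumed about the size of $n$ or about its rays. For $d\ge3$ the class contains $H^\sigma$ for every $\sigma>d/2$, so $\nabla n$ may be unbounded. For $d\le4$ it contains $C^{1,\beta}$ for every $\beta>1/2$.

The main step is Theorem 4.2, valid for Riemannian metrics of class (1.2): branching affects only a null set of initial directions, and Liouville's theorem holds. Theorem 4.3 shows that this fails below $\sigma=3/2$. I do not know whether $3/2$ is also the threshold for uniqueness in (1.1).

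Measure preserving flows exist for divergence-free fields with one derivative (DiPerna and Lions [7], Ambrosio [1]). The closest earlier result is that of Champagnat and Jabin [5], who constructed the flow of Newton's equations for bounded forces in $H^{3/4}$. This corresponds to $\sigma=7/4$. Uniqueness of such flows does not suffice here, because first arrival rays are not known in advance to have bounded density. We need uniqueness of individual trajectories, which is a stronger property (Caravenna and Crippa [3]; Brué, Colombo and De Lellis [2]).

Section 2 extends the half derivative gained in velocity averaging (Golse, Lions, Perthame and Sentis [9]) to rough families of curves, with an arbitrarily small loss. The method is an induction on scales, as used for Kakeya-type inequalities (e.g. Guth [10]). Section 3 builds the flow one frequency at a time. The idea of controlling an equation by integrals of its right-hand side along a single path is taken from Catellier and Gubinelli [4]. The last step of Section 5 is a variant of Croke's argument.

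*Notation.* We put $m=d-1$. The letters $I,I_0,\dots$ denote compact intervals, and $C$ denotes varying constants. For a Lipschitz function $u$ and an integrable function $\varphi$ on $I$ let

$$\|u\|_I=\sup_I|u|+\int_I|\dot u|,\qquad N_I(\varphi)=\sup_{I'\subset I}\Big|\int_{I'}\varphi\Big|,\qquad V_I(\varphi)=\sup\Big(\sum_k\Big|\int_{I_k}\varphi\Big|^2\Big)^{1/2}.$$

The last supremum runs over finite families of nonoverlapping subintervals. For a function $f(t,y)$ and a path $y$ we write $f[y](t)=f(t,y(t))$. The *spectrum* of $f$ is the support of its Fourier transform in $y\in R^m$.

## 2. Averaging along Paths with Nearly Affine Differences

Functions in this section may take values in a separable Hilbert space. For a scalar or operator valued factor $a$, integration by parts gives

$$N_I(a\varphi)\le\|a\|_I\,N_I(\varphi).\tag{2.1}$$

Let $f\in L^2(I\times R^m)$ have spectrum in $|\omega|\le2/w$. The functions $f_\alpha=(w/2)^{|\alpha|}\partial_y^\alpha f$ have no larger spectrum or $L^2$ norm than $f$. Taylor's series and (2.1) show that

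$$N_I(f[y+e])\le\sum_\alpha\frac{(2A)^{|\alpha|}}{\alpha!}N_I(f_\alpha[y])\qquad\text{if }\|e\|_I\le Aw,\tag{2.2}$$

and the same holds for $V_I$. We also use the sampling inequality

$$\sum_Q\sup_{y\in Q}|f(t,y)|^2\le Cw^{-m}\|f(t,\cdot)\|_{L^2}^2,\tag{2.3}$$

where $Q$ runs through a grid of cubes of side $w$.

Let $|I_0|\le1$, let $Y$ be a set of Lipschitz paths $I_0\to R^m$, and let $\nu$ be a Borel measure carried by $Y$. A set $\{y:\sup_I|y-y_0|\le r\}$ is called a *tube* of radius $r$ over $I$. We assume the following for some $C_0\ge1$, $\kappa>0$ and all $I\subset I_0$:

(2.4) $|\dot y|\le C_0$ on $Y$, $\nu(Y)\le C_0$, and the distribution of each $y(t)$ has density at most $C_0$;

(2.5) for $y,y'\in Y$ there is an affine function $l$ with $\|y-y'-l\|_I\le C_0|I|^\kappa\sup_I|y-y'|$;

(2.6) every tube of radius $r$ over $I$ has measure at most $C_0(r^2/|I|)^m$.

**Lemma 2.1.** *Let $0<w\le1$ and $0<\varepsilon<1$. If $f$ has spectrum in $1/(2w)\le|\omega|\le2/w$, then*

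$$\int V_{I_0}(f[y])^2\,d\nu\le Cw^{1-\varepsilon}\|f\|^2_{L^2(I_0\times R^m)},$$

*where $C$ depends only on $m,\kappa,\varepsilon,C_0$.*

*Proof.* By (2.4) and the Cauchy-Schwarz inequality, every $f$ satisfies

$$\int V_{I_0}(f[y])^2\,d\nu\le C_0|I_0|\,\|f\|^2.\tag{2.7}$$

So we may assume that $w$ is small and $|I_0|>w$.

Fix $\delta>0$ with $\delta(m+2/\kappa)<\varepsilon/2$. Let $K$ be the power of two with $K\le w^{-\delta}<2K$, and put $\rho=Kw$. Divide $I_0$ into as few equal intervals as possible of length $L_0\le K^{-2/\kappa}$. There are at most $2K^{2/\kappa}$ of them, and $L_0>w$. Put $L_j=L_0K^{-j}$, and let $J$ be the first index with $L_J\le w/(2C_0)$. Then $J$ is bounded in terms of $\delta$.

Let $Y_j$ consist of the translates of paths in $Y$ by vectors of length at most $20j\rho$. Let $\Gamma_j$ be the least constant such that

$$\int V_I(f[y])^2\,d\mu\le\Gamma_j\|f\|^2_{L^2(I\times R^m)}$$

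whenever $|I|=L_j$, $f$ has spectrum in the annulus, and $\mu$ is a measure on $Y_j$ giving mass at most $(w^2/L_j)^m$ to every tube of radius $w$ over $I$.

If $j=J$, the paths lying in a ball of radius $w/2$ at a given time all belong to one such tube. Since $L_J\ge w/(2C_0K)$, the Cauchy-Schwarz inequality and (2.3) give $\Gamma_J\le CK^mw$. We shall prove

$$\Gamma_j\le C(\log K)^2\,\Gamma_{j+1},\qquad j<J.\tag{2.8}$$

Summing over the intervals of length $L_0$ and using (2.6), we then obtain the constant $CK^{m+2/\kappa}(\log K)^{2J}w\le Cw^{1-\varepsilon}$.

*Step 1: passage to affine families.* Fix $I$ of length $L=L_j$ and a measure $\mu$ as above. By (2.5), any $y,y'\in Y_j$ admit an affine $l$ with

$$\|y-y'-l\|_I\le C_0K^{-2}\big(\sup_I|y-y'|+40j\rho\big).\tag{2.9}$$

Choose a maximal set of centres $y_c\in Y_j$ with mutual uniform distances greater than $\rho$ on $I$. Write $l_{a,b}=a+b\tau$, where $\tau\in[0,1]$ is the normalized time on $I$. Let $\mathcal B$ be the ball $|(a,b)|\le10\rho$ in $R^{2m}$.

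By (2.9), every $y\in Y_j$ has a centre such that $\|y-y_c-l_{a,b}\|_I\le w$ for a set of $(a,b)\in\mathcal B$ of measure at least $w^{2m}/C$. For fixed $c,a,b$, the paths $y$ with this property have mass at most $(w^2/L)^m$. By (2.2) and Fubini's theorem it therefore suffices to bound, for all admissible $f$,

$$L^{-m}\sum_c\int_{\mathcal B}V_I(f[y_c+l_{a,b}])^2\,da\,db.\tag{2.10}$$

*Step 2: orthogonality.* Divide $I$ into $K$ equal intervals $I_k$, and put

$$F_k(a,b)=\int_{I_k}f[y_c+l_{a,b}]\,dt.$$

The Fourier transform of $F_k$ is supported on the points $(\omega,\tau\omega)$, where $\omega$ lies in the annulus and $\tau$ corresponds to a time in $I_k$. If two such points are within $2/\rho$ of each other, their values of $\tau$ differ by at most $8/K$. So the $1/\rho$-neighbourhoods of these supports have bounded overlap.

By dilating a fixed Schwartz function, choose $\chi$ with $|\chi|\ge1$ on $\mathcal B$ and with Fourier transform supported in the ball of radius $1/\rho$. For every set $S$ of indices, Plancherel's theorem gives

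$$\int|\chi|^2\Big|\sum_{k\in S}F_k\Big|^2\le C\sum_{k\in S}\int|\chi|^2|F_k|^2.$$

A subinterval of $I$ consists of at most two pieces lying in single intervals $I_k$, and of at most two dyadic blocks of the $I_k$ from each generation. Minkowski's inequality, applied over the generations, now yields

$$\int_{\mathcal B}V_I(f[y_c+l_{a,b}])^2\le C(\log K)^2\sum_k\int|\chi|^2\,V_{I_k}(f[y_c+l_{a,b}])^2.$$

Cover $R^{2m}$ by translates of $\mathcal B$ on which the suprema of $|\chi|^2$ have bounded sum. Translating $\mathcal B$ by $(a',b')$ amounts to replacing $f$ by $f(t,y+l_{a',b'}(t))$, which has the same norm and spectrum. Hence we need only treat the integral over $\mathcal B$.

There $l_{a,b}$ differs from its value $u$ at the left end of $I_k$ by at most $20w$ in the norm $\|\cdot\|_{I_k}$, and $|u|\le20\rho$. Using (2.2) again, we reduce (2.10), up to a factor $C(\log K)^2$, to expressions

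$$\sum_k\int V_{I_k}(f[y])^2\,d\mu',\qquad \mu'=(\rho/L)^m\sum_c\int_{|u|\le20\rho}\delta_{y_c+u}\,du.$$

*Step 3: the new measure.* The measure $\mu'$ is carried by $Y_{j+1}$. Since $\rho/L=w/L_{j+1}$, each centre contributes at most $C(w^2/L_{j+1})^m$ to a tube of radius $w$ over $I_k$.

Suppose that $y_c$ and $y_{c'}$ contribute to the same tube. On $I_k$ their difference is bounded by $42\rho$ and oscillates by at most $4w$. Put $r=\sup_I|y_c-y_{c'}|$, and let $e$ be the right side of (2.9). Extrapolating the affine approximation from $I_k$ to $I$ gives

$$r\le42\rho+2e+K(4w+2e).$$

Since $K$ is large, it follows that $r\le50\rho$. Thus, after one contributing centre has been subtracted, all of them lie within $w$ of affine functions bounded by $51\rho$. These affine functions are $\rho/2$-separated, so their number is bounded.

Hence $\mu'/C$ satisfies the condition defining $\Gamma_{j+1}$ on every $I_k$. Summation over $k$ proves (2.8). □

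Now let $h\in L^2(R;H^\sigma(R^m))$, and denote its norm in $L^2(I;H^\sigma)$ by $|h|_I$. Assume that

$$4\eta:=\sigma-\tfrac12\max(3,m)>0.$$

Let $h=\sum_{j\ge0}h_j$ be a Littlewood-Paley decomposition in $y$, and put $w_j=2^{-j}$. For $j\ge1$ the spectrum of $h_j$ lies in the annulus of Lemma 2.1 with $w=w_j$; that of $h_0$ lies in $|\omega|\le2$. With $\nabla=\nabla_y$, define

$$M_j(t,y)=\sup_{u\in R^m}\frac{|h_j(t,y+u)|+w_j|\nabla h_j(t,y+u)|}{w_j+|u|}.$$

Considering $|u|\le w_j$ and $|u|>w_j$ separately, we find

$$|h_j(t,y+u)-h_j(t,y)|\le3M_j(t,y)|u|\qquad\text{for all }u.\tag{2.11}$$

For a path $y$, let $B_j(y,I)$ be the least $B$ such that $\|M_j[y]\|_{L^2(I)}\le B$ and

$$N_{I'}(\nabla^kh_j[y+u])\le B\,w_j^{-k}(w_j+\|u\|_{I'})^2,\qquad k=0,1,2,\tag{2.12}$$

for all $I'\subset I$ and *all* Lipschitz functions $u$. Clearly

$$B_j(y',I)\le4B_j(y,I)\qquad\text{if }\|y'-y\|_I\le w_j.\tag{2.13}$$

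**Lemma 2.2.** *Under the assumptions (2.4)–(2.6),*

$$\int B_j(y,I_0)^2\,d\nu\le Cw_j^{4\eta}|h|_{I_0}^2,$$

*with $C$ independent of $j$ and $I_0$.*

*Proof.* Put $w=w_j$ and $f=w^k\nabla^kh_j$, so that $\|f\|_{L^2}\le Cw^\sigma|h|_{I_0}$.

Suppose that $\|u\|_{I'}\le2^iw$, where $0\le i\le j$. Split $I'$ into at most $2^i$ intervals on each of which $u$ has variation at most $w$. On each piece, $u$ is within $Cw$ of a constant $v\in wZ^m$ with $|v|\le C2^iw$. By (2.2) and the Cauchy-Schwarz inequality,

$$N_{I'}(f[y+u])\le2^{i/2}\sum_\alpha\frac{C^{|\alpha|}}{\alpha!}\Big(\sum_vV_{I_0}(f_\alpha[y+v])^2\Big)^{1/2}.$$

The right side does not depend on $u$ or $I'$. Apply Lemma 2.1 to the translates of $f_\alpha$, or (2.7) if $j=0$. After division by $(2^iw)^2$, the $L^2(\nu)$ norm of the right side is at most

$$C\,2^{i(m-3)/2}w^{\sigma-3/2-\varepsilon}|h|_{I_0}\le Cw^{4\eta-\varepsilon}|h|_{I_0}.$$

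In the definition of $M_j$, consider the vectors $u$ for which $w+|u|$ is comparable to $2^iw$. By (2.3) and (2.4) they contribute at most

$$C\,2^{i(m-2)/2}w^{\sigma-1}|h|_{I_0}\le Cw^{4\eta}|h|_{I_0}.$$

Perturbations of size at least $1$ are covered, in both conditions, by Bernstein's inequality $\sup_y|f(t,y)|\le Cw^{\sigma-m/2}\|h(t,\cdot)\|_{H^\sigma}$. It remains to sum over $i$ and take $\varepsilon<\eta$. □

## 3. Trajectories of a Rough Hamiltonian

Let $E$ be a Sobolev space of functions of $p\in R^m$, of order so high that its norm controls three derivatives uniformly. Consider

$$H(t,y,p)=H_0(p)+h(t,y)(p),\qquad H^j=H_0+\sum_{i<j}h_i,$$

under the following assumptions:

(3.1) $H_0$ is smooth and uniformly convex, with bounded second and third derivatives;

(3.2) the $E$-valued function $h$ belongs to $L^2(R;H^\sigma(R^m))\cap C^\gamma(R^d)$, with $\sigma,\gamma$ as in (1.2), and its values vanish for $p$ outside a fixed ball;

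(3.3) $\sup|h|$ is so small that $H$ and all $H^j$ are uniformly convex in $p$, with a common constant.

The partial sums of $h$ are bounded in $C^\gamma$ and converge uniformly. Each $H^j$ is smooth in $y$ and generates a flow preserving Lebesgue measure. Large balls in $p$ are invariant under all these flows. We put $\kappa=\min(\gamma,3/8)$.

Let $\mathcal L(t,y,v)$ be the Legendre transform of $H$, and let $S_I(y)=\int_I\mathcal L(t,y,\dot y)\,dt$. The momentum of a $C^1$ path is $p=\math L_v(t,y,\dot y)$. Define

$$Q(t,y,p;\xi)=\sup_q\{q\cdot\xi-H(t,y,p+q)+H(t,y,p)+q\cdot H_p(t,y,p)\}.$$

As a function of $\xi$, this is uniformly convex, has bounded Hessian, and has its minimum $0$ at $\xi=0$.

A $C^1$ path $y$ is called *regular* if there is a constant $C$ such that

$$\Big|S_I(y+u)-S_I(y)-[p\cdot u]_{\partial I}-\int_IQ_0(\dot u)\Big|\le C|I|^\kappa\int_I|\dot u|^2\tag{3.4}$$

for all sufficiently short $I$, all $t_0\in I$, and all $u\in C^1$ with $u(t_0)=0$ and $|\dot u|\le1$. Here $Q_0=Q(t_0,y(t_0),p(t_0);\cdot)$.

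**Lemma 3.1.** *Let $y$ be regular.*

(a) *If $I$ is short, $u\not\equiv0$ vanishes at both ends and $|\dot u|\le1$, then $S_I(y+u)>S_I(y)$.*

(b) *Let $u\in C^1$ with $u(t_0)=\dot u(t_0)=0$. Suppose that $S_I(y+u)\le S_I(y+l_I)$ for all short intervals $I$ with endpoint $t_0$, where $l_I$ is the affine interpolant of $u$. Then $u=0$ near $t_0$.*

*In particular, two regular paths that are tangent at a point coincide.*

*Proof.* Part (a) is immediate from (3.4). In (b), the slope $a$ of $l_I$ is the mean of $\dot u$. Apply (3.4) to $u$ and to $l_I$. Uniform convexity of $Q_0$ gives

$$\int_I|\dot u-a|^2\le C|I|^\kappa\int_I|\dot u|^2.$$

Let $e(I)$ be the root mean square of $\dot u$ on $I$, and let $I'$ be the half of $I$ at $t_0$. Comparing both $e(I)$ and $e(I')$ with $|a|$, we obtain

$$e(I')\ge(1-C|I|^{\kappa/2})\,e(I).$$

Under repeated halving, the product of these factors stays away from zero, while the left side tends to $|\dot u(t_0)|=0$. Hence $e(I)=0$.

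If $y+u$ is regular as well, (a) supplies the hypothesis of (b). This gives the last assertion. □

From now on $T$ is a small positive number and $\Lambda=T^{-1/8}$. Constants may depend on a bound for the initial values, but not on $T$ or $j$.

**Lemma 3.2.** *Let $|I|=L\le T$ and $t_0\in I$. Let $(y,p)$ and $(y+u,p+q)$ be trajectories of $H^j$ and $H^k$, where $k=j$ or $k=j+1$. Suppose that*

$$B_i(y,I),\ B_i(y+u,I)\le16\Lambda w_i^\eta\qquad(i<k).$$

*Put $D=|u(t_0)|+L|q(t_0)|$ and $\Delta=(k-j)w_j$. Then there is a matrix $A_0$, bounded together with its inverse, such that*

$$\|u-u(t_0)-(t-t_0)A_0q(t_0)\|_I\le CL^\kappa(D+\Delta),\tag{3.5}$$

$$\sup_I|q|\le2|q(t_0)|+C\Lambda(D+\Delta).\tag{3.6}$$

*Proof.* The function $M=\sum_{i<k}(M_i[y]+M_i[y+u])$ has $L^2(I)$ norm at most $C\Lambda$. Hence $\int_IM\le CL^{3/8}$. Both momenta have derivatives bounded by $CM$, so their variations are at most $CL^{3/8}$. In particular, evaluation at $p(t)$ is a factor of bounded norm in (2.1).

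For $i<k$ we have

$$N_I(\nabla h_i[y+u]-\nabla h_i[y])\le C\Lambda w_i^\eta\|u\|_I.$$

If $\|u\|_I\le w_i$, this follows by writing the difference as $\int_0^1\nabla^2h_i[y+\lambda u]\,u\,d\lambda$ and using (2.1) and (2.12). Otherwise apply (2.12) to each path separately.

In the equation for $q$, the change of momentum contributes at most $CM|q|$. If $k>j$, the additional force $\nabla h_j[y]$ has integrals bounded by $C\Lambda w_j$. Therefore

$$\sup_I|q-q(t_0)|\le C\Lambda(\|u\|_I+\Delta)+CL^{3/8}\sup_I|q|.\tag{3.7}$$

Put $A(t)=\int_0^1H^k_{pp}(t,y,p+\lambda q)\,d\lambda$. This matrix is bounded and uniformly positive definite, and it oscillates by at most $CL^\kappa$ on $I$. By (2.11), $|\dot u-Aq|\le CM(|u|+\Delta)$, so

$$\int_I|\dot u-Aq|\le CL^{3/8}(\|u\|_I+\Delta).\tag{3.8}$$

Since $\Lambda L\le L^{7/8}$ and $T$ is small, (3.7) and (3.8) give $\|u\|_I\le C(D+\Delta)$. Substituting this back yields (3.6), and (3.5) with $A_0=A(t_0)$. □

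**Theorem 3.3.** *Let $t_0\in[-1,1]$. For almost every $\zeta\in R^{2m}$ there is exactly one regular path on $[-1,1]$ with $(y,p)(t_0)=\zeta$. The maps $\Psi_{t,t_0}:\zeta\mapsto(y,p)(t)$ preserve Lebesgue measure and are invertible up to null sets. Moreover $|\dot p|\le F(t,y)$ for a fixed $F\in L^2(R^d)$.*

*Proof. Step 1: a short interval.* Let $|I_0|\le T$, and let $G_0\subset R^{2m}$ be a ball. Let $(y_j,p_j)$ be the trajectory of $H^j$ with value $\zeta\in G_0$ at a fixed endpoint of $I_0$. Define

$$G_{j+1}=\{\zeta\in G_j:\ B_j(y_j,I_0)\le\Lambda w_j^\eta\}.$$

Thus $h_j$ is tested along the trajectory generated by the lower frequencies. We claim that on $G_{j+1}$

$$\|y_{j+1}-y_j\|_{I_0}\le w_j/2,\qquad\sup|p_{j+1}-p_j|\le C\Lambda w_j.\tag{3.9}$$

Assume this for smaller indices. Then $\|y_j-y_i\|_{I_0}\le w_i$, so (2.13) gives

$$B_i(y_j,I_0)\le4\Lambda w_i^\eta\tag{3.10}$$

for $i<j$ on $G_j$, and for $i\le j$ on $G_{j+1}$. On any initial interval where $\|y_{j+1}-y_j\|\le w_j$, Lemma 3.2 applies with $D=0$, again by (2.13). It improves the bound to $CT^\kappa w_j$. A continuity argument proves (3.9).

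Now let $Y=\{y_j:\zeta\in G_j\}$, and let $\nu$ be the image of Lebesgue measure on $G_j$. By (3.10), Lemma 3.2 applies with $\Delta=0$ to any two of these paths and any $I\subset I_0$. The affine function in (3.5) has supremum at least $D/C$, so

$$D\le C\sup_I|u|.$$

Together with (3.5), this proves (2.5). It also shows that, at a given time in $I$, the paths in a tube of radius $r$ occupy a set of volume at most $Cr^m(r/|I|)^m$ in phase space. Liouville's theorem for $H^j$ gives (2.6). It also gives (2.4), because the momenta are bounded.

Lemma 2.2 and Chebyshev's inequality now yield $|G_j\setminus G_{j+1}|\le C\Lambda^{-2}w_j^{2\eta}|h|^2_{I_0}$. For $G=\bigcap G_j$ we obtain

$$|G_0\setminus G|\le CT^{1/4}|h|^2_{I_0}.\tag{3.11}$$

On $G$ the trajectories converge uniformly by (3.9). The limit satisfies

$$\dot y=H_p(t,y,p),\qquad\dot p=-\sum_i\nabla h_i(t,y)(p),\qquad B_i(y,I_0)\le4\Lambda w_i^\eta.\tag{3.12}$$

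Passage to the limit in the second equation is justified because, by (3.10), its $i$-th term has $L^2$ norm at most $C\Lambda w_i^\eta$, uniformly in $j$. As a limit of measure preserving maps, $\zeta\mapsto(y,p)(t)$ carries Lebesgue measure on $G$ to a measure of density at most one.

*Step 2: concatenation.* Divide $[-1,t_0]$ and $[t_0,1]$ into intervals of length at most $T$. Start from a bounded set of initial values, and take $G_0$ so large that it contains all states reachable from this set. Apply Step 1 successively. By the density bound and (3.11), the initial values lost have total measure at most $CT^{1/4}|h|^2_{[-1,1]}$.

*Step 3: regularity.* Consider one of the resulting paths. A sufficiently short interval $I$, of length $L$, meets at most two pieces. So (3.12) holds on $I$ with a larger constant. Let $u$ be as in (3.4), and put

$$\xi=\dot u+H_p(t,y,p)-H_p(t,y+u,p).$$

The definition of the Legendre transform gives

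$$S_I(y+u)-S_I(y)-[p\cdot u]_{\partial I}=\int_IQ(t,y+u,p;\xi)\,dt-\sum_iR_i,$$

$$R_i=\int_I\big(h_i[y+u]-h_i[y]-u\cdot\nabla h_i[y]\big)(p)\,dt.$$

We have $|R_i|\le C\Lambda w_i^\eta\|u\|_I^2$. For $\|u\|_I\le w_i$, this follows from Taylor's formula, (2.1), and (2.12) with $k=2$. Otherwise estimate the three terms separately by (2.1) and (2.12). It is here that we need (2.12) for arbitrary $u$.

Since $u$ vanishes at a point of $I$, we have $\|u\|_I^2\le4L\int_I|\dot u|^2$. Hence

$$\sum_i|R_i|\le CL^{7/8}\int_I|\dot u|^2.$$

By (2.11), $\|\xi-\dot u\|_{L^2(I)}\le C\Lambda\sup|u|\le CL^{3/8}\|\dot u\|_{L^2(I)}$.

Finally, $H_{pp}(t,y+u,p+q)$ varies by at most $CL^\kappa$ on $I$, uniformly in $q$. The maximizer in the definition of $Q$ satisfies $|q|\le C|\xi|$, so

$$|Q(t,y+u,p;\xi)-Q_0(\xi)|\le CL^\kappa|\xi|^2.$$

These three estimates prove (3.4).

*Step 4: conclusion.* By Lemma 3.1 the path does not depend on $T$. Letting $T\to0$ and enlarging the bounded set defines $\Psi_{t,t_0}$ almost everywhere, with image density at most one. The same is true of $\Psi_{t_0,t}$, which is its inverse by Lemma 3.1. Hence both preserve measure. By (3.12) we may take $F=C\sum_i|\nabla h_i|$. □

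## 4. The Flow of Rays

Let $g$ be a Riemannian metric of class $C^\gamma$ on $R^d$, Euclidean outside a compact set. A *ray* is a unit speed curve whose sufficiently short subarcs are shortest curves. The following fact is known, with a better exponent (Lytchak and Yaman [13]).

**Lemma 4.1.** *Shortest curves are of class $C^{1,\gamma/2}$ up to their endpoints, with bounds depending only on the Hölder norm and ellipticity of $g$. The same regularity holds for shortest curves within the closure of a smooth domain.*

*Proof.* Use local coordinates in which the domain is convex. On a subarc of length $L$, freeze the metric at one point. In the frozen metric the speed is $1+O(L^\gamma)$, and by minimality the chord has length at least $L(1-CL^\gamma)$. So the variance of the velocity on the subarc is $O(L^\gamma)$. Campanato's characterization of Hölder functions gives the assertion. □

The Liouville measure $\lambda$ on unit vectors is the product of the Riemannian volume and the surface measure on the unit spheres. On inward unit vectors at $\partial\Omega$, let $\mu$ be the corresponding boundary measure, weighted by the cosine of the angle to the normal. Neither measure involves derivatives of $g$.

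**Theorem 4.2.** *Suppose that the coefficients of $g$ locally satisfy (1.2). For $\lambda$-almost every unit vector $\xi$ there is a ray, defined on all of $R$, with initial velocity $\xi$, and every ray with this initial velocity is a part of it. The resulting flow $\phi_s$ preserves $\lambda$.*

*The first assertion also holds for $\mu$-almost every inward vector at $\partial\Omega$. If $\tau(\xi)\le\infty$ is the time of first return to $\partial\Omega$, then for measurable $\varphi\ge0$*

$$\int\!\!\int_0^{\tau(\xi)}\varphi(\phi_s\xi)\,ds\,d\mu(\xi)\le\int_{S\Omega}\varphi\,d\lambda,\tag{4.1}$$

*where $S\Omega$ is the set of unit vectors over $\Omega$.*

*Proof.* Fix a unit vector $\xi_0$ at $x_0$, and smooth coordinates $x=(t,y)$ with $dt(\xi_0)>0$. The length integrand for graphs $y(t)$ has a positive definite Hessian in $\dot y$. Near the momentum $p_0$ of $\xi_0$, its Legendre transform $H^*(x,p)$ is a smooth function of $g(x)$ and $p$.

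Extend $H^*(x_0,\cdot)$ from a small ball about $p_0$ to a function $H_0$ satisfying (3.1). Put

$$h=\chi_1(x)\chi_2(p)(H^*-H_0),$$

with cutoffs equal to one near $x_0$ and $p_0$. Composition with a smooth function, also one with values in a Hilbert space, locally preserves $H^\sigma\cap L^\infty$ (Moser's theorem; see [21]). Hence (3.2) holds. Condition (3.3) holds if the support of $\chi_1$ is small.

In a neighbourhood $W$ of $\xi_0$, the action of Section 3 is then the length. A pointwise change of variables gives $d\lambda=\mathcal L\,dt\,dy\,dp$ there.

A regular path is a ray as long as it stays in $W$. Indeed, by Lemma 4.1 a shortest curve between two nearby points of the path is a graph $y+u$ with small $\dot u$, and Lemma 3.1(a) gives $u=0$. By Lemma 3.1(b) this ray is *unbranched*: every ray tangent to it at a point coincides with it near that point. By Theorem 3.3, in the coordinates given by the initial value $\zeta$ and the arc length $s$,

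$$d\lambda=d\zeta\,ds.\tag{4.2}$$

Let $W'$ have compact closure in $W$, and let $s$ be small. A path starting in $W'$ can leave $W$ within length $s$ only if its momentum changes by a fixed amount. By Theorem 3.3 and the Cauchy-Schwarz inequality,

$$\int_{W'}\Big(\int_t^{t+Cs}|\dot p|\Big)^2dt\,dy\,dp\le Cs^2\|F\|^2_{L^2}.$$

So these starting vectors have measure $O(s^2)$.

Finitely many sets $W'$ cover the unit vectors over a ball outside which $g$ is Euclidean. Thus, off a set of measure $O(s^2)$, the map $\phi_s$ is defined by an unbranched ray. It is therefore injective, and by (4.2) it preserves measure. Iterating $\phi_{1/k}$ a total of $k$ times loses measure $O(1/k)$. Hence $\phi_1$ is defined almost everywhere. The same argument applies to every time, which proves the first part.

At the boundary, let $t$ be a defining function of $\Omega$. Then $d\mu=d\zeta$ on $t=0$. Almost every inward vector starts an unbranched ray, and (4.2) holds on an initial piece of it. By Fubini's theorem and the first part, almost all these rays continue for all time.

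By invariance of $\lambda$, the map $(\xi,s)\mapsto\phi_s\xi$ carries $d\mu\,ds$ to $d\lambda$ on each member of a countable partition of its domain. For $0<s<\tau(\xi)$ it is injective, since following the ray backwards to its first boundary point recovers $(\xi,s)$. This proves (4.1). □

The next theorem shows that the exponent cannot be lowered for $d\le4$.

**Theorem 4.3.** *Let $B$ be the open unit ball in $R^d$, $d\ge2$. There is a positive index $n$, equal to one outside $B$, such that*

(a) *$n-1\in H^\sigma\cap C^\gamma$ for all $\sigma<3/2$ and $\gamma<1$;*

(b) *the unit vectors over $B$ that are initial velocities of rays form a null set.*

*Proof.* Take the closure of $C_0^\infty(B)$ in the Fréchet space described in (a). Its open subset $\sup|n-1|<1/2$ is a Baire space.

Let $A_k(n)$ be the compact set of points and directions $(x,\theta)$, with $|x|\le1-1/k$, at which a shortest curve of length $1/(4k)$ starts. Every initial direction of a ray over $B$ lies in some $A_k(n)$. By Lemma 4.1, $A_k(n')$ lies in any given neighbourhood of $A_k(n)$ when $n'$ is close to $n$. So the condition $|A_k(n)|<\delta$ is open, and it suffices to show that it is dense for all $k$ and $\delta>0$.

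Let $n$ be smooth. By Lemma 4.1 there are finitely many hyperplanes $x_i=c$ with the following property. For every $n'$ near $n$, each of the shortest curves in question crosses one of these hyperplanes in its middle third, with $|\theta_i|\ge1/(2\sqrt d)$.

For each hyperplane write $t=x_i-c$, call the remaining coordinates $y$, and add to $n$ the term

$$\varepsilon^{-2}w\,\chi(x)\,\psi(t/w)\,f(y_1/w).$$

Here $\varepsilon$ is small, and $\chi\in C_0^\infty(B)$ equals one for $|x|\le1-1/(3k)$. The smooth function $\psi\ge0$ has integral one and support in $[-\varepsilon,\varepsilon]$. The function $f$ is smooth and 1-periodic, with $f''=-1$ outside $[0,\varepsilon]+Z$.

For fixed $\varepsilon$, the added terms have norms $O(w^{3/2-\sigma})$ in $H^\sigma$ and $O(w^{1-\gamma})$ in $C^\gamma$. So the new index $n'$ tends to $n$ as $w\to0$.

Consider a crossing as above, at a point farther than $C\varepsilon$ from the other hyperplanes and with $\operatorname{dist}(y_1/w,Z)>C\varepsilon$. For $|t|\le\varepsilon$ the curve is a graph of bounded slope. It meets only one added layer, and $f''=-1$ along it within that layer. The second variation of $\int n'\sqrt{1+|\dot y|^2}\,dt$ in the direction $(1-|t|/\varepsilon)_+e_1$ is therefore at most

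$$-\tfrac12\varepsilon^{-2}+C\varepsilon^{-1}+o(1)\qquad(w\to0).$$

This is negative, so the curve is not shortest.

The crossings of shortest curves are thus confined to a set of area $O(\varepsilon)$. Liouville's theorem for the smooth index $n'$ gives $|A_k(n')|=O(\varepsilon)$, which proves density. □

## 5. Uniqueness in Travel Time Tomography

**Theorem 5.1.** *Let $g_0$ be a smooth simple metric on $\bar\Omega$. Let $c\in H^\sigma(\Omega)\cap C^\gamma(\bar\Omega)$ be positive, where $\sigma>\frac12\max(3,d-1)$ and $0<\gamma<1$. If $g=c^2g_0$ and $g_0$ give the same distances between all boundary points, then $c=1$.*

*In particular, if $n_0$ is smooth and simple, $n$ is a positive index of class (1.2), and $T_n=T_{n_0}$, then $n=n_0$.*

*Proof.* Denote the common boundary distance by $T(a,b)$. Letting $b\to a$ shows that $c=1$ on $\partial\Omega$. So the two metrics have the same inward unit vectors and the same measure $\mu$. Extend $g$, within its regularity class, to a metric on $R^d$ as in Section 4.

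Let $\xi$ be an inward unit vector at $a$. Let $b$ be the point where its $g_0$-geodesic leaves $\Omega$, and let $x(s)$ be a $g$-shortest curve in $\bar\Omega$ from $a$ to $b$. By simplicity, $T$ satisfies the strict triangle inequality for distinct boundary points. Hence $x$ meets $\partial\Omega$ only at its ends. By Lemma 4.1 it has an initial velocity $\xi'$.

We claim that $\xi'=\xi$. Let $a_\varepsilon$ be a boundary curve with $a_0=a$ and initial velocity $e$. Join $a_\varepsilon$ to $x(k\varepsilon)$ by a shortest curve, and then follow $x$. In the metric at $a$, this gives

$$T(a_\varepsilon,b)-T(a,b)\le\varepsilon(|k\xi'-e|-k)+o(\varepsilon).$$

Let $\varepsilon\to0$, then $k\to\infty$, and replace $e$ by $-e$. Since $T$ is smooth off the diagonal, we obtain $d_aT(e)=-\langle\xi',e\rangle$. The same formula holds for $\xi$. The two unit vectors thus have equal tangential parts, and neither points outwards. This proves the claim.

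The curve $x$ starts transversally to the boundary, so by Lemma 4.1 its short initial arcs are also shortest in $R^d$. It is therefore a ray until it reaches $b$. By Theorem 4.2, for $\mu$-almost every $\xi$ it is the trajectory of $\phi_s$, and $\tau(\xi)=T(a,b)$.

Let $dv$ be the volume element of $g_0$, and put $V=\int_\Omega dv$. By (4.1) there is a function $\chi$ with $0\le\chi\le1$ such that, for all measurable $\varphi\ge0$ on $\Omega$,

$$\int\!\!\int_0^{\tau(\xi)}\varphi(x(s))\,ds\,d\mu=|S^{d-1}|\int_\Omega\varphi\,\chi\,c^d\,dv.\tag{5.1}$$

Santaló's formula for the simple metric $g_0$ states that $\int\tau\,d\mu=|S^{d-1}|V$. Take $\varphi=1$ in (5.1), and then $\varphi=1/c$. In the second case the inner integral is the $g_0$-length of $x$, which is at least $T(a,b)$. We obtain

$$\int\chi c^d\,dv=V,\qquad\int\chi c^{d-1}\,dv\ge V.$$

Now $d\cdot c^{d-1}\le(d-1)c^d+1$, with equality only for $c=1$. Hence

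$$d\cdot V\le d\int\chi c^{d-1}\,dv\le(d-1)V+\int\chi\,dv\le d\cdot V.$$

Equality holds throughout. Thus $\chi=1$ almost everywhere, and then $c=1$. □

In three dimensions, $H^\sigma(\Omega)$ consists of continuous functions precisely when $\sigma>3/2$, and its elements are then Hölder continuous. Theorem 5.1 therefore applies on this whole range.

**Corollary 5.2.** *Let $d=3$ and $\sigma>3/2$. Let $n_0$ be smooth and simple, and let $0<n_*\le\min n_0$. Suppose that the data satisfy $\|T^\delta-T_{n_0}\|\le\delta$ in $L^2(\partial\Omega\times\partial\Omega)$. For every $\alpha>0$ the functional*

$$\|T_n-T^\delta\|^2+\alpha\|n\|^2_{H^\sigma}$$

*has a minimizer on $\{n\in H^\sigma(\Omega):n\ge n_*\}$. If $\alpha\to0$ and $\delta^2/\alpha\to0$, every choice of minimizers converges to $n_0$ in $H^\sigma$.*

*Proof.* We use the standard compactness argument (Engl, Kunisch and Neubauer [8]). Weak convergence in $H^\sigma$ implies uniform convergence of the indices, and hence of their travel times. This gives the existence of minimizers.

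Comparison with $n_0$ shows that minimizers satisfy

$$\|T_n-T^\delta\|^2+\alpha\|n\|^2_{H^\sigma}\le\delta^2+\alpha\|n_0\|^2_{H^\sigma}.$$

So they are bounded, and every weak limit point has the travel times $T_{n_0}$. By Theorem 5.1 this limit point is $n_0$. The same inequality gives $\limsup\|n\|_{H^\sigma}\le\|n_0\|_{H^\sigma}$, so the convergence is strong. □
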